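\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand*{\uos}[2]{\{#1:#2\}}
\newcommand*{\os}[2]{(#1:#2)}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\one}{\mathbf{1}}

\begin{document}
\title{Block swaps and the bi-decomposable model for random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random permutation is bi-decomposable if it is Luce-decomposable
together with its inverse. Csisz\'ar proved that the strictly positive
bi-decomposable distributions on $S_n$ form a log-linear model with
$1^2+2^2+\cdots+(n-1)^2$ free parameters. We give a short elementary
proof. In lexicographic order, the first permutation at which a vector
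of the model is nonzero must be the identity or a swap of two blocks
separated by at most one letter, and each of these permutations occurs
in this way for an indicator vector. This yields the generators, a basis
and the dimension at the same time.
\end{abstract}

\section{Introduction}
Rankings of $n$ alternatives, and matchings between two labelled sets of
size $n$, are recorded as permutations. An unrestricted distribution for
such data has $n!-1$ parameters, so some structure has to be assumed.
Many possible choices are surveyed by Critchlow, Fligner and Verducci
\cite{CFV} and by Marden \cite{Marden}.

One such assumption is Luce-decomposability, or $L$-decomposability
\cite{CFV}, which goes back to the ranking postulate of Luce
\cite{Luce}. When the letters of the permutation are revealed from left
to right, the law of the next letter may depend on which letters have
been seen, but not on their order. Csisz\'ar \cite{Cs07} (see also
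\cite{Cs09a}) imposed this condition on a random permutation and on its
inverse simultaneously, and called the result bi-decomposability. Either
condition alone leaves exponentially many parameters. Her main theorem
says that, for strictly positive distributions, the two together define
a log-linear model with only $\sum_{i=1}^{n-1} i^2$ parameters.

The proof in \cite{Cs07} is geometric. Conditional independence under
the uniform distribution shows that certain orthogonal projections
commute. This splits the model into orthogonal pieces, whose dimensions
are found by solving linear systems and are then added up. Later,
Csisz\'ar \cite{Cs09b} studied Markov bases of these models, and
Sturmfels and Welker \cite{SW} determined the dimension and a Gr\"obner
basis of the one-sided model on any graded poset. We know of no earlier
proof of the two-sided theorem by a different method.

Here we prove the theorem by putting the model in echelon form. A
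four-term identity shows that a pivot can only be the identity
permutation or a \emph{block swap}, and for each block swap we write down
an indicator vector with that pivot. Exactly $i^2$ block swaps have
their first displaced letter in position $n-i$, which accounts for the
sum of squares.

The ingredients have precedents. The four-term identity is a special
case of the crossover relation of \cite[Section 5]{Cs07}; compare
\cite[Theorem 4.3]{SW}. Our indicator vectors are, up to a small change,
those listed without proof in \cite[Remark 1]{Cs07}. Swaps of two
adjacent blocks are the bigrassmannian permutations, whose minimality
properties are known from Lascoux and Sch\"utzenberger \cite{LS} and
Reading \cite{Reading}; see also \cite{Kobayashi}. More generally, it is
classical that the permutations with a given table of block counts form
a double coset, whose least element is built greedily and is recognised
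by its descents; see \cite{DS} and \cite[Lemma 1]{Petersen}. What we add
is the observation that block swaps are exactly the pivots of the
bi-decomposable model. The proof relies on none of the cited results.

Section 2 introduces $L$-decomposability and the four-term identity.
Section 3 states the theorem, counts block swaps (Section 3.1) and gives
the main argument (Section 3.2). Two examples follow in Section 4, and a
comparison with the original proof in Section 5. The proofs of one
proposition and two lemmas are collected in Section 6.

\section{$L$-decomposability}
We identify $\pi\in S_n$ with the word $\pi(1)\pi(2)\cdots\pi(n)$, and
compose by $\pi\sigma(i)=\pi(\sigma(i))$. As in \cite{Cs07}, the word
formed by the first $k$ letters is $\pi\os{1}{k}$, and the set of these
letters is $\pi\uos{1}{k}$. Both are empty for $k=0$. Throughout, $\Pi$
is a random permutation whose distribution $p$ is \emph{positive}, that
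is, $p(\pi)>0$ for every $\pi\in S_n$.

\begin{defi}
$\Pi$, or $p$, is \emph{$L$-decomposable} if for each $1\le k\le n$ the
probability
\begin{equation}\label{cond}
P\bigl(\Pi(k)=\pi(k)\mid \Pi\os{1}{k-1}=\pi\os{1}{k-1}\bigr)
\end{equation}
depends on $\pi$ only through the pair $(\pi\uos{1}{k-1},\pi(k))$.
\end{defi}

Let $F$ be the linear space of all functions $f:S_n\to\mathbb{R}$ of the
form
\begin{equation}\label{F}
f(\pi)=\sum_{k=1}^n \theta_k\bigl(\pi\uos{1}{k-1},\pi(k)\bigr),
\end{equation}
where the $\theta_k$ are arbitrary real functions. The following
standard reformulation is itself one of the equivalent definitions in
\cite{Cs07}.

\begin{prop}\label{logform}
A positive distribution $p$ is $L$-decomposable if and only if
$\log p\in F$.
\end{prop}

Let $s_i$ be the transposition of $i$ and $i+1$. The word $\pi s_i$
arises from $\pi$ by exchanging the letters in positions $i$ and $i+1$,
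while $s_i\pi$ arises by exchanging the letters $i$ and $i+1$. No term of
\eqref{F} is affected by both of two disjoint exchanges of adjacent
positions, and this gives the four-term identity.

\begin{lem}\label{square}
If $f\in F$ and $|i-j|\ge2$, then for every $\pi\in S_n$
\begin{equation}\label{right}
f(\pi)=f(\pi s_i)+f(\pi s_j)-f(\pi s_is_j).
\end{equation}
\end{lem}

Both statements are proved in Section \ref{proofs}.

\section{Bi-decomposability}
We call $\Pi$, or $p$, \emph{bi-decomposable} if $\Pi$ and $\Pi^{-1}$ are
both $L$-decomposable. Write $f'(\pi)=f(\pi^{-1})$. By Proposition
\ref{logform}, a positive $p$ is bi-decomposable exactly when $\log p$
belongs to
\[ H=\{f:\ f\in F \mbox{ and } f'\in F\}. \]

Suppose that a space $U$ of functions on $S_n$ contains the constant
$\one$ and is spanned by indicator functions. The positive distributions
with $\log p\in U$ are then said to form a \emph{log-linear model}. It
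has $\dim U-1$ free parameters, one dimension being lost to
normalisation.

The relevant indicators come from the chessboard. Represent $\pi$ by
rooks on the squares $(i,\pi(i))$. For $1\le k,\ell\le n$, group the rows
into those before, equal to, and after $k$, and group the columns in the
same way around $\ell$. The resulting partition into nine rectangles,
some possibly empty, is the $(k,\ell)$th \emph{bold cross-section} of
\cite{Cs07}. Let $t^{k\ell}(\pi)$ be the $3\times3$ table of the numbers
of rooks in these rectangles. Let $W$ be the span of the indicators of
the events $\{\pi: t^{k\ell}(\pi)=t\}$, over all $k,\ell$ and all tables
$t$. The log-linear model with space $W$ is said to be \emph{generated}
by the bold cross-sections.

The table $t^{k\ell}(\pi)$ is determined by $\pi\uos{1}{k-1}$ and
$\pi(k)$, so every function of it lies in $F$. Moreover,
$t^{k\ell}(\pi^{-1})$ is the transpose of $t^{\ell k}(\pi)$. Hence
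\begin{equation}\label{easy}
W\subset H.
\end{equation}

We can now state Theorem 1 of \cite{Cs07}, including the description of
the generators that is obtained in its proof.

\begin{thm}[Csisz\'ar]\label{main}
The positive bi-decomposable distributions on $S_n$ form the log-linear
model generated by the bold cross-sections, and this model has
$\sum_{i=1}^{n-1}i^2$ free parameters. In other words,
\[ H=W \quad\mbox{and}\quad \dim H=1+\sum_{i=1}^{n-1}i^2. \]
\end{thm}

\subsection{Descents and block swaps}
\begin{defi}
Cut the word $\id=12\cdots n$ into five consecutive blocks $ABCDE$, where
$B$ and $D$ are nonempty, $C$ has at most one letter, and $A$ and $E$ may
be empty. The permutation
\[ w=ADCBE \]
is called a \emph{block swap}. The lengths of $A,B,C,D$ are denoted by
$a,b,c,d$.
\end{defi}

A \emph{descent} of $\pi$ is an index $i$ with $\pi(i)>\pi(i+1)$. Thus
$i$ is a descent of $\pi^{-1}$ when the letter $i+1$ stands to the left
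of the letter $i$ in $\pi$. Two descents $i,j$ are \emph{distant} if
$|i-j|\ge2$.

A block swap $w$ determines its blocks: its first non-fixed position is
$a+1$, its set of descents is $\{a+d,\,a+d+c\}$, and $w(a+1)=a+b+c+1$. To
count block swaps, fix $a=n-1-i$, where $1\le i\le n-1$. It remains to
choose $c\in\{0,1\}$ and $b,d\ge1$ with $b+d\le i+1-c$, which can be done
in $\binom{i+1}{2}+\binom{i}{2}=i^2$ ways. Therefore
\begin{equation}\label{count}
\mbox{the number of block swaps in $S_n$ is }\ \sum_{i=1}^{n-1}i^2.
\end{equation}

The next lemma, proved in Section \ref{proofs}, recognises block swaps by
their descents.

\begin{lem}\label{shape}
If neither $w$ nor $w^{-1}$ has two distant descents, then $w$ is the
identity or a block swap.
\end{lem}

\subsection{The log-linear model in echelon form}
Order $S_n$ lexicographically. The \emph{pivot} of a nonzero function $f$
on $S_n$ is the first permutation $w$ with $f(w)\ne0$. Note that
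exchanging two letters which stand in decreasing order always produces an
earlier word.

\begin{proof}[Proof of Theorem \ref{main}]
Let $T$ consist of the identity and the block swaps.

\smallskip
\emph{Step 1: the pivot $w$ of any nonzero $f\in H$ belongs to $T$.}
If $w$ had distant descents $i,j$, then $ws_i$, $ws_j$ and $ws_is_j$
would all precede $w$, and \eqref{right} would give $f(w)=0$. If $w^{-1}$
had distant descents $i,j$, then $s_iw$, $s_jw$ and $s_js_iw$ would all
precede $w$, and \eqref{right}, applied to $f'$ at $w^{-1}$, would give
\[ f(w)=f(s_iw)+f(s_jw)-f(s_js_iw)=0. \]
So $w\in T$ by Lemma \ref{shape}.

\smallskip
\emph{Step 2: every $w\in T$ is the pivot of an indicator $g_w\in W$.}
Take $g_{\id}=\one$. For a block swap $w=ADCBE$, let $g_w$ be the
indicator of the event
\begin{quote}
the first $a+d$ letters of $\pi$ are $a$ letters of $AB$ and $d$ letters
of $DE$, in any order, and they are immediately followed by $C$.
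\end{quote}
(The last condition is void if $C$ is empty.) With $k=a+d+1$ and
$\ell=a+b+1$, the event says that $t^{k\ell}_{11}(\pi)=a$ and
$t^{k\ell}_{22}(\pi)\ge c$, so $g_w\in W$. The event contains $w$, so its
earliest word begins with $A=12\cdots a$. This uses up the $a$ letters
allowed from $AB$. The next $d$ letters must then come from $DE$, and the
earliest choice is $D$. Next comes $C$, and the earliest arrangement of
the remaining letters is $BE$. Thus the pivot of $g_w$ is $w$.

\smallskip
\emph{Step 3: elimination.}
The functions $g_w$, $w\in T$, lie in $H$ by \eqref{easy}. They are
linearly independent, since their pivots are distinct. If $f\in H$ has
pivot $w$, then $w\in T$ by Step 1, and $f-f(w)g_w\in H$ is either zero
or has a later pivot. Repeating this subtraction, we reach zero after
finitely many steps. Hence the $g_w$ form a basis of $H$. As they all lie
in $W$, we get $H=W$, and \eqref{count} gives
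$\dim H=|T|=1+\sum_{i=1}^{n-1}i^2$.
\end{proof}

\begin{remark}\label{odds}
The matrix $(g_w(v))_{w,v\in T}$ is triangular with ones on the diagonal,
so every function on $T$ extends uniquely to an element of $H$. The free
parameters can therefore be taken to be the odds $p(w)/p(\id)$ of the
block swaps $w$. Any positive values of these odds belong to exactly one
positive bi-decomposable distribution.
\end{remark}

\begin{remark}\label{herbasis}
The basis announced in \cite[Remark 1]{Cs07} follows as well. Let
$r_{k\ell}(\pi)$ be the number of $i\le k$ with $\pi(i)\le\ell$. For
$1\le k,\ell\le n-1$, consider the indicators
\[
\begin{array}{ll}
\nu^{k\ell}_m=\chi\{r_{k\ell}(\pi)=m\},
 & \max(0,k+\ell-n)\le m\le\min(k,\ell),\\[2pt]
\rho^{k\ell}_m=\chi\{r_{k\ell}(\pi)=m,\ \pi(k)=\ell\},
 & \max(1,k+\ell-n)\le m\le\min(k,\ell).
\end{array}
\]
They all lie in $W$. For a block swap, $g_w$ equals $\nu^{a+d,a+b}_a$ if
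$c=0$, and $\rho^{a+d+1,a+b+1}_{a+1}$ if $c=1$. So our basis consists of
$\one$ and these indicators, with the largest $m$ omitted from each
range. Csisz\'ar's list omits the smallest $m$ instead, and thus has the
same length. It spans the omitted vectors, because
\[
\sum_m\nu^{k\ell}_m=\one,\qquad
\sum_m\rho^{k\ell}_m=r_{k\ell}-r_{k-1,\ell}-r_{k,\ell-1}+r_{k-1,\ell-1},
\]
where $r_{k\ell}=\sum_m m\,\nu^{k\ell}_m$ and $r_{0\ell}=r_{k0}=0$. Hence
it is also a basis of $H$.
\end{remark}

\section{Examples}
\begin{example}[A basis vector]
Let $n=7$ and $(A,B,C,D,E)=(1,23,4,56,7)$, so that $w=1564237$. Then
$g_w(\pi)=1$ when $\pi(4)=4$ and exactly one of the first three letters
of $\pi$ is at most $3$. The earliest such word is $w$.
\end{example}

\begin{example}[Four alternatives]
Grouped by their first non-fixed position, the $1+4+9$ block swaps in
$S_4$ are
\[
\begin{array}{l}
1243;\qquad 1324,\ 1342,\ 1423,\ 1432;\\
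2134,\ 2314,\ 2341,\ 3124,\ 3214,\ 3412,\ 3421,\ 4123,\ 4312.
\end{array}
\]
For each of the nine permutations outside $T$, either it or its inverse
has the descents $1$ and $3$. Its probability is then determined by those
of earlier permutations. For instance,
\[
p(3142)=\frac{p(1342)\,p(3124)}{p(1324)},\qquad
p(2413)=\frac{p(1423)\,p(2314)}{p(1324)}.
\]
\end{example}

\section{Discussion}
The argument of \cite{Cs07} rests on five lemmas about conditional
independence, commuting projections and orthogonal decompositions. It
goes on to compute scalar products, to solve a family of linear systems
in five unknowns with separate boundary cases, and to sum the dimensions
by a count split according to parity. The present proof needs none of
these steps. It uses no scalar product, and a single elimination shows
both that the model is log-linear and what its dimension is.

The original method does give information beyond the theorem which we do
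not recover, namely an orthogonal basis of $H$ and a general criterion
for intersecting models generated by product partitions. The echelon form
gives instead the explicit parameters of Remark \ref{odds} and the
indicator basis of Remark \ref{herbasis}. Both methods concern positive
distributions, as the theorem does. By \cite{Cs09b}, there are
bi-decomposable distributions with zeros which are not limits of positive
ones.

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Proposition \ref{logform}]
The product of the probabilities \eqref{cond} over $k$ is $p(\pi)$, so
$L$-decomposability implies $\log p\in F$. Conversely, let $\log p$ have
the form \eqref{F}. The terms with index greater than $k$ do not depend
on the order of the first $k$ letters. Summing over the arrangements of
the last $n-k$ letters therefore gives
\[
P\bigl(\Pi\os{1}{k}=\pi\os{1}{k}\bigr)
=Z(\pi\uos{1}{k})\,\exp\sum_{j\le k}\theta_j\bigl(\pi\uos{1}{j-1},\pi(j)\bigr)
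\]
for a positive set function $Z$. The probability \eqref{cond} is the
quotient of these expressions for $k$ and $k-1$, and so depends only on
$\pi\uos{1}{k-1}$ and $\pi(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{square}]
By linearity, we may take $f$ to be the $k$th term of \eqref{F}. At least
one of $i,j$ lies outside $\{k-1,k\}$. Since $s_is_j=s_js_i$, we may
assume that $j$ does. Then $f(\sigma s_j)=f(\sigma)$ for every $\sigma$,
and taking $\sigma=\pi$ and $\sigma=\pi s_i$ gives \eqref{right}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shape}]
Let $w\ne\id$. Each of $w$ and $w^{-1}$ has either one descent or two
consecutive descents. The inverse of a block swap is a block swap (with
$b$ and $d$ interchanged), so we may assume that $w$ has at least as many
descents as $w^{-1}$. We first find factorisations
\[ w=XCY,\qquad \id=ICJ, \]
with a common middle word $C$ of length $c\le1$, such that $X$ and $Y$
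are increasing, and the letters of each of $I$ and $J$ occur in $w$ in
increasing order.

If $w$ has one descent, then so has $w^{-1}$. Take $C$ empty, cut $w$ at
the descent of $w$, and cut $\id$ at the descent of $w^{-1}$.

If $w$ has two descents $k-1$ and $k$, put $\ell=w(k)$, so that
$w(k-1)>\ell>w(k+1)$. Then neither the letters $1,\ldots,\ell$ nor the
letters $\ell,\ldots,n$ occur in $w$ in increasing order. Thus $w^{-1}$
has a descent $\le\ell-1$ and a descent $\ge\ell$, and so its descents
are exactly $\ell-1$ and $\ell$. Take $C$ to be the single letter $\ell$.

In both cases, the prefix $X$ of $w$ consists of the letters of an
initial segment $A$ of $I$ and of an initial segment $D$ of $J$. Write
$I=AB$ and $J=DE$. As $X$ and $Y$ are increasing, $X=AD$ and $Y=BE$.
Hence $\id=ABCDE$ and $w=ADCBE$. If $B$ or $D$ were empty, this word
would have at most $c$ descents, whereas $w$ has $c+1$. So $w$ is a block
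swap.
\end{proof}

\end{document}
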